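# How far quiet planting goes in reweighted random 3-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krzakala, Mézard and Zdeborová plant solutions in random 3-SAT using a family of clause weights with one parameter, $\lambda_2\in[0,1/6]$. Their numerical phase diagram has a tricritical point that appears to sit at the Achlioptas–Peres weights, $\lambda_2=(\sqrt5-2)/2=0.1180\ldots$ From there on, the planting should stay quiet up to the belief propagation instability $\alpha_l=1/(24\lambda_2^2)$. We prove this exact threshold for $1/8\le\lambda_2\le1/6$. We disprove it at the Achlioptas–Peres weights and on a small, non-explicit interval above them, where the transition is discontinuous and strictly precedes $\alpha_l$. In the whole family, a transition that precedes $\alpha_l$ has an overlap jump bounded below by an absolute constant, so there is no tricritical point. Finally, no member of the family is quiet at density $3.5$.

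## 1. Motivation

It is easy to generate a random formula, and easy to generate a formula with a known solution. Quiet planting does both at once: the formula comes with a solution, yet has the same high-probability properties as a random one.

Krzakala, Mézard and Zdeborová [1] studied this for random $K$-SAT with the cavity method. They weight each clause by its number of true literals, and choose "magic" weights for which belief propagation (BP) has a uniform fixed point. For $K=3$ one parameter remains, the weight $\lambda_2$ of a clause with two true literals. Three clause densities then matter:

- at $\alpha_d$, BP started from the planted solution begins to remember it;
- at $\alpha_c$, the planting stops being quiet;
- at $\alpha_l=1/(24\lambda_2^2)$, the Kesten–Stigum point, the uniform fixed point becomes unstable.

The numerics of [1] give a continuous transition, $\alpha_d=\alpha_c=\alpha_l$, for $\lambda_2>0.118(3)$, and a discontinuous one below. The boundary could not be distinguished from

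$$\lambda_2^\gamma=\frac{\sqrt5-2}{2},$$

which corresponds to the power-law weights of Achlioptas and Peres [2]. The coincidence was left unexplained, and Table 1 of [1] lists the three thresholds as equal for these weights.

We ask how far the planting can really be pushed, and prove the following for $K=3$.

- **An exact threshold.** For $1/8\le\lambda_2\le1/6$ we have $\alpha_d=\alpha_c=\alpha_l$ (Theorem 1). This gives quiet planting at every density below $8/3$. The second-moment bound quoted in [1] is $2.574$.
- **The power-law weights fall short.** For some $\varepsilon>0$ we have $\alpha_d\le\alpha_c<\alpha_l$ whenever $0<\lambda_2<\lambda_2^\gamma+\varepsilon$ (Theorem 2). The cubic term of a free-entropy bound vanishes exactly at $\lambda_2^\gamma$, which accounts for the coincidence. The quartic term is positive.
- **A limit for the whole family.** Every magic reweighting has $\alpha_c<3.5$ (Theorem 3).
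- **No tricritical point.** Whenever $\alpha_d<\alpha_l$, the overlap jumps by at least an absolute constant (Theorem 4). For $\lambda_2$ slightly above $\lambda_2^\gamma$ there is also a phase missing from [1]. Just above $\alpha_l$, weakly informed and fully informed starts of the cavity equations lead to different positive overlaps (Theorem 5).

We do not decide whether $\alpha_c=\alpha_l$ for $\lambda_2^\gamma+\varepsilon\le\lambda_2<1/8$. We also give no numerical value for $\varepsilon$, so Theorem 2 is compatible with the error bar of [1]. The only numerical steps in the proofs are two short lists of values of elementary functions.

## 2. Reweighting and planting in random 3-SAT

There are $N$ spins $\sigma_i=\pm1$ and $M=\lfloor\alpha N\rfloor$ clauses. A clause consists of a uniform ordered triple $(i_1,i_2,i_3)$ of distinct variables and signs $J_1,J_2,J_3$. Its literals have values $z_k=J_k\sigma_{i_k}$, with $+1$ meaning true.

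A clause with $r$ true literals has weight $\lambda_r$, where $\lambda_0=0$. The normalization and the magic condition of [1] are

$$3\lambda_1+3\lambda_2+\lambda_3=1,\qquad \lambda_1+2\lambda_2+\lambda_3=\tfrac12 .$$

Put $c=2\lambda_2\in[0,1/3]$ and $b=1-3c$. Then $8\lambda_r$ equals

$$\psi(z)=1-c\,(z_1z_2+z_1z_3+z_2z_3)+b\,z_1z_2z_3, \tag{1}$$

which takes the values $0,\ 2-2c,\ 4c,\ 2-6c$ for $r=0,1,2,3$. We shall use

$$\eta=\frac{\alpha}{\alpha_l}=6\alpha c^2,\qquad g=c+\frac{b^2}{2c^2}.$$

A direct computation gives

$$g-1=\frac{(1-2c)(1-4c-c^2)}{2c^2}=\frac{8(1-2c)}{c^2}\,(\lambda_1\lambda_3-\lambda_2^2). \tag{2}$$

So $g=1$ exactly when the weights form a geometric progression, that is, at $c_\gamma=\sqrt5-2$. We have $g>1$ below $c_\gamma$ and $g<1$ above it.

In the **random ensemble** $\mathbb P$, the clauses are independent and the signs are fair. In the **planted ensemble** $\mathbb P^*$, we draw $\sigma$ uniformly and then draw the clauses independently, with sign probabilities $\psi(z)/8$. (In [1], $\sigma$ is exactly balanced. Negating each variable independently with probability $1/2$ gives our convention.) The likelihood ratio of a formula $\Phi$ is

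$$L(\Phi)=2^{-N}\sum_\sigma\prod_a\psi_a(\sigma)=\frac{Z(\lambda)}{\mathbb E Z(\lambda)},$$

where $Z(\lambda)$ is the reweighted partition function. The posterior law of $\sigma$ is the reweighted measure on solutions, and $\langle\cdot\rangle$ denotes posterior averages.

The planting is **quiet** if the two laws of $\Phi$ are mutually contiguous: a sequence of events has probability tending to one under one law if and only if it does under the other. Deleting clauses preserves this property. Let $\alpha_c$ be the supremum of the quiet densities. Our bounds also hold if $\alpha_c$ is defined by the agreement of the quenched and annealed free entropies, in the sense that $N^{-1}\ln L\to0$ in $\mathbb P$-probability; see Propositions 3 and 4.

These ensembles go back to [3, 4]. The closest earlier analysis is that of Ricci-Tersenghi, Semerjian and Zdeborová [5], who expanded cavity equations around the Kesten–Stigum point and described "hybrid" phases. The criterion $g=1$ is a special case of their expansion, and we claim no novelty for it. Rigorous moment expansions for Potts models appear in [6, 7].

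The tightness results on hypertrees that we know [8, 9] concern interactions invariant under a global spin flip. In our family this is only the NAE-SAT endpoint $b=0$, where a plain second moment already reaches $\alpha_l$. For $b>0$ it cannot, because its exponent at $\alpha_l$ has a positive cubic term.

Variational formulas for $\alpha_c$ are proved in [10, 11, 12] under a convexity hypothesis. We borrow their methods in Section 4, in a form that needs no convexity. For the uniform measure and large $K$, reconstruction is treated in [13].

## 3. Belief propagation and its moments

### 3.1 The cavity equation

We describe a message by the posterior mean $m\in[-1,1]$ of a spin. Its unconditional law $\pi$ is symmetric. Conditioning on the spin $\sigma$ multiplies this law by $1+\sigma m$, so the overlap with the planted configuration is $\mathbb E m^2$.

For independent $m,\tilde m\sim\pi$, the clause message $u$ has the symmetric law given, for even $F$, by

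$$\mathbb E F(u)=\mathbb E\left[(1-cm\tilde m)\,F\!\left(\frac{c(m+\tilde m)+bm\tilde m}{1-cm\tilde m}\right)\right]. \tag{3}$$

This is Bayes' rule for (1), after changing the signs of $m$ and $\tilde m$. Messages arriving at a variable combine by

$$\mathbb E F(m\oplus u)=\mathbb E\left[(1+mu)\,F\!\left(\frac{m+u}{1+mu}\right)\right], \tag{4}$$

with $m,u$ independent on the right. Let $T\pi$ be the law obtained by combining a Poisson$(3\alpha)$ number of clause messages. This is the cavity equation of [1].

Start from the uniform law $\pi_0$ on $\{\pm1\}$. Then $\pi_n=T^n\pi_0$ is the law of the posterior mean at the root of the planted Poisson tree, given the formula and the spins at depth at least $n$. By reverse martingale convergence and weak continuity of $T$, the laws $\pi_n$ converge to a fixed point. Its overlap $x_\infty(\alpha)$ is nondecreasing in $\alpha$, since extra clauses are extra observations. We set

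$$\alpha_d=\sup\{\alpha:x_\infty(\alpha)=0\}.$$

For a general symmetric $\pi$, write

$$x_k=\mathbb E m^{2k},\qquad y_k=3\alpha\,\mathbb E u^{2k},\qquad x=x_1,\qquad y=y_1,\qquad q=y-y_2\ge0 .$$

The moments of $T\pi$ are denoted $x'$ and $x_2'$.

### 3.2 The variable update

Define

$$f(q)=\ln\left(1+\frac{e^{-6q}-1+6q}{36}\right)\quad(q\ge0),\qquad f(q)=0\quad(q<0).$$

Then $0\le f'(q)\le\min(q_+,1/6)$. Also $f(q)/q^2$ decreases for $q>0$, because both $(e^{-z}-1+z)/z^2$ and $\ln(1+z)/z$ decrease.

**Lemma 1.** *For every symmetric $\pi$,*

$$\frac{y}{1+y}\le x'\le1-e^{-y+f(q)},\qquad x'-x_2'\ge e^{-y}\,\frac{1-e^{-6q}}6 . \tag{5}$$

*In particular,*

$$x'\le y,\qquad x'\le y-y^2+yy_2+O(y^3),\qquad x_2'\le y_2+4y^2. \tag{6}$$

*Proof.* Fix $s=m^2$ and $t=u^2$, and put $S=s+t$, $P=st$ and $\hat s=(m\oplus u)^2$. Averaging (4) over signs gives, for $s,t<1$,

$$\mathbb E(1-\hat s)=\frac{(1-s)(1-t)}{1-P}\ge(1-s)(1-t)(1+P),$$

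$$\mathbb E\,\hat s(1-\hat s)=(1-s)(1-t)\frac{S-6P+3SP-2P^2}{(1-P)^3}\ge(1-s)(1-t)(S-6P).$$

In the second line the numerator is nonnegative because the left side is, and $3SP\ge2P^2$. Both lower bounds are trivial if $s=1$ or $t=1$.

Let clause messages arrive at rate $3\alpha$ during a time $\tau\in[0,1]$, and let $m_\tau$ be their combination. Put $A=\mathbb E(1-m_\tau^2)$ and $w=\mathbb E\,m_\tau^2(1-m_\tau^2)$. Then $A(0)=1$, $w(0)=0$, and

$$\dot A\ge-yA+qw,\qquad \dot w\ge qA-(y+6q)w .$$

Integrating gives, in turn,

$$e^{y\tau}A\ge1,\qquad e^{y\tau}w\ge\frac{1-e^{-6q\tau}}6,\qquad e^yA(1)\ge e^{f(q)}.$$

In the other direction,

$$\dot A=-3\alpha\,\mathbb E\frac{t(1-s)^2}{1-st}\le-yA^2,$$

so $A(1)\le1/(1+y)$. This proves (5).

The first two bounds in (6) follow from $f\ge0$, $f(q)=q^2/2+O(q^3)$ and $q^2\ge y^2-2yy_2$. For the last, (5) gives $x'-x_2'\ge q-3q^2-yq$. ∎

### 3.3 The clause update

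Now let $s=m^2$ and $t=\tilde m^2$, and again put $S=s+t$, $P=st$. For $c>0$, averaging (3) over signs gives $y_k=\eta\,\mathbb E Y_k(s,t)$, where

$$Y_1=\frac{S/2+gP}{1-c^2P},$$

$$Y_2=\frac{\frac12\left[c^2(S^2+4P)+6b^2SP+b^4P^2/c^2\right](1+3c^2P)+(2c^2SP+6b^2P^2)(3c+c^3P)}{(1-c^2P)^3}.$$

Both are power series in $s,t$ with nonnegative coefficients. Define

$$h=3b^2+6c^3+3c^4,\qquad H=Y_2(1,1)=\frac{1-c}{8c^2}+\frac{(5c-1)^4}{8c^2(1-c)^3}+\frac{b^4}{4c^2(1+c)^3}.$$

**Lemma 2.** *For $c>0$,*

$$\eta x\le y\le\eta\Big[x+gx^2+\frac{c^2}{1-c^2}(xx_2+gx_2^2)\Big], \tag{7}$$

$$y_2\le\eta\big[c^2x_2+3c^2x^2+2h\,xx_2+(H-4c^2-2h)\,x_2^2\big], \tag{8}$$

*and all coefficients are nonnegative. At $c=0$, (7) holds with $\eta g=3\alpha$.*

*Proof.* For (7), use $(1-c^2P)^{-1}\le1+c^2P/(1-c^2)$. For (8), the terms of $Y_2$ not divisible by $s^2t^2$ are

$$\tfrac{c^2}2(s^2+t^2)+3c^2st+(3b^2+6c^3)\,st(s+t)+3c^4st(s^2+t^2).$$

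The remaining coefficients sum to $H-4c^2-2h$. Now use $x_k\le x_2$ for $k\ge2$. ∎

By (5) and (7), $x'\ge\eta x/(1+\eta x)$. Hence for $\eta>1$, every orbit that starts with $x>0$ satisfies

$$\liminf x\ge1-1/\eta . \tag{9}$$

In particular $\alpha_d\le\alpha_l$, which is the Kesten–Stigum bound.

## 4. When is the planting quiet?

### 4.1 A sufficient condition

We use small subgraph conditioning in the following form [14]. Let $Y_N\ge0$ with $\mathbb EY_N\to1$. Suppose a countable family of counts converges jointly to independent Poisson variables, with means $\mu_j$ under $\mathbb P$ and means $\mu_j(1+\delta_j)>0$ under $Y_N\,d\mathbb P$. If

$$\limsup\mathbb EY_N^2\le\exp\Big(\sum_j\mu_j\delta_j^2\Big)<\infty,$$

then $Y_N$ converges in law to an almost surely positive variable of mean one. The truncation below follows [11, 12].

**Proposition 3.** *If $\alpha<\alpha_l$ and $x_\infty(\alpha)=0$, then the planting is quiet and $\ln L$ is tight under $\mathbb P$.*

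*Proof.* Let $R$ be the overlap of two posterior samples. The depth-$n$ neighbourhood of a variable $i$ converges to the planted tree, and with high probability it misses a given $j\ne i$. Condition on the spins at distance at least $n$ from $i$. Jensen's inequality gives

$$\mathbb E^*\langle\sigma_i\sigma_j\rangle^2\le x(\pi_n)+o(1).$$

Hence $\mathbb E^*\langle R^2\rangle\to0$. For some $\varepsilon_N\to0$, the event $\mathcal G=\{\langle\mathbf 1_{|R|>\varepsilon_N}\rangle\le\varepsilon_N\}$ therefore has $\mathbb P^*(\mathcal G)\to1$. Put $Y_N=L\mathbf 1_{\mathcal G}$, so that $\mathbb EY_N\to1$.

For two fixed configurations with overlap $R$, a random clause satisfies

$$\mathbb E\,\psi(\sigma)\psi(\sigma')=1+3c^2\frac{NR^2-1}{N-1}+O\!\left(|R|^3+\frac{|R|}N\right).$$

Moreover $Y_N^2\le(1-\varepsilon_N)^{-1}L^2\langle\mathbf 1_{|R|\le\varepsilon_N}\rangle$. With $R$ now the mean of $N$ fair signs, it follows that

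$$\mathbb EY_N^2\le(1+o(1))\,e^{-\eta/2}\,\mathbb E\,e^{(\eta/2+o(1))NR^2}\longrightarrow\frac{e^{-\eta/2}}{\sqrt{1-\eta}} .$$

The limit uses the central limit theorem, Hoeffding's bound and $\eta<1$.

Count the cycles through $k\ge2$ clauses according to the product $\pm$ of the $2k$ signs along them. The underlying hypergraph has the same law in both ensembles. Its short cycles are disjoint with high probability, and their numbers are asymptotically independent Poisson with means $(6\alpha)^k/(2k)$. The sign products of disjoint cycles are independent, with mean $0$ under $\mathbb P$ and mean $(-c)^k$ under $\mathbb P^*$. Thus

$$\mu_{k,\pm}=\frac{(6\alpha)^k}{4k},\qquad \delta_{k,\pm}=\pm(-c)^k,\qquad \sum\mu\delta^2=\sum_{k\ge2}\frac{\eta^k}{2k}=-\frac{\ln(1-\eta)+\eta}2 .$$

Small subgraph conditioning applies. Since $\mathbb E|L-Y_N|\to0$, the ratio $L$ has a positive limit in law with mean one. Le Cam's first lemma gives mutual contiguity. ∎

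### 4.2 An obstruction

Let $\Lambda(z)=z\ln z$, and let

$$\kappa(c)=\tfrac38\Lambda(2-2c)+\tfrac38\Lambda(4c)+\tfrac18\Lambda(2-6c).$$

The relative entropy of the planted formula with respect to the random one is

$$D_N=\mathbb E^*\ln L=M\kappa(c)-I(\sigma;\Phi). \tag{10}$$

**Proposition 4.** *If $\liminf D_N/N>0$, the planting is not quiet, and $L\le e^{-\Omega(N)}$ with high probability under $\mathbb P$.*

*Proof.* Suppose $D_N\ge\delta N$. Define $L^+\ge L$ by replacing $\psi$ with $\psi+\delta/(4\alpha)$, and let $\mathcal A=\{\ln L^+\ge\delta N/2\}$. Markov's inequality gives $\mathbb P(\mathcal A)\le e^{-\delta N/4}$.

Changing one clause changes $\ln L^+$ by a bounded amount. Under $\mathbb P^*$ the clauses are independent given $\sigma$, and the law of $L^+$ does not depend on $\sigma$. McDiarmid's inequality therefore gives

$$\mathbb E[L\mathbf 1_{\mathcal A^c}]=\mathbb P^*(\mathcal A^c)\le e^{-\Omega(N)}.$$

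Both claims follow. ∎

To bound $D_N$ from below, we trade the clauses for noisy observations of single spins. Fix $v\in(0,3)$. Each spin receives a Poisson$(3)$ number of independent observations, each correct with probability $(1+\sqrt{v/3})/2$. Let $V(v)$ be the relative entropy of the observations of one uniform spin, with respect to the same number of fair signs.

For a symmetric law $\rho$ and independent $m_i\sim\rho$, put

$$\mathcal E(\rho)=\mathbb E\Lambda\big(\psi(m_1,m_2,m_3)\big),\qquad \mathcal F(\rho)=3\,\mathbb E\Lambda\big(1+\sqrt{v/3}\;m_1\big).$$

**Proposition 5.** *For all $\alpha,c,v$,*

$$\liminf\frac{D_N}N\ge\mathcal B(\alpha,c,v):=V(v)+\inf_\rho\big[\alpha\mathcal E(\rho)-\mathcal F(\rho)\big].$$

*Proof.* At time $\tau\in[0,1]$, the data consist of

- Poisson$(\tau\alpha N)$ planted clauses;
- Poisson$(3(1-\tau)N)$ noisy observations at uniform sites;
- the exact spins at $j$ uniform sites, where $j$ is uniform in $\{0,\dots,\lfloor\sqrt N\rfloor\}$.

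The last item is the pinning device of [10, 15]. It changes the mutual information by $O(\sqrt N)$.

Let $E_j\in[0,\ln2]$ be the mean posterior entropy of the spin at a fresh uniform site after $j$ pins. For three fresh sites, the mean relative entropy of their joint posterior from the product of its marginals is $2E_j-E_{j+1}-E_{j+2}$. This telescopes, so its average over $j$ is $O(N^{-1/2})$.

Let $\rho$ be the symmetrized empirical law of the posterior means. Pinsker's inequality and uniform continuity of $\Lambda$ on $[0,2]$ show that a fresh clause with fair signs satisfies

$$\mathbb E\Lambda(\langle\psi\rangle)=\mathbb E\,\mathcal E(\rho)+o(1),$$

uniformly in $\tau$.

Let $\kappa_v$ be the relative entropy of one noisy observation of a known spin from a fair sign. One more planted clause increases $I(\sigma;\text{data})$ by $\kappa(c)-\mathbb E\Lambda(\langle\psi\rangle)$. One more noisy observation increases it by $\kappa_v-\mathbb E\mathcal F(\rho)/3$. So

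$$D(\tau)=N\big[\tau\alpha\kappa(c)+3(1-\tau)\kappa_v\big]-I(\sigma;\text{data})$$

satisfies

$$D'(\tau)/N=\mathbb E[\alpha\mathcal E(\rho)-\mathcal F(\rho)]+o(1).$$

At $\tau=0$ the sites decouple, apart from the pins, and $D(0)=NV(v)+o(N)$. At $\tau=1$ we have $D(1)=D_N+o(N)$ by (10), since each clause carries bounded information. Integrate over $\tau$. ∎

### 4.3 Expansion of the bound

After changing the signs of all three $m_i$, we have $\psi=1-W$ with

$$W=c(m_1m_2+m_1m_3+m_2m_3)+b\,m_1m_2m_3,\qquad |W|\le1 .$$

Hence $\mathcal E=\sum_{k\ge2}\mathbb EW^k/(k(k-1))$. Every monomial in this sum has nonnegative expectation, so we may discard any of them. We keep

$$\mathbb EW^2=3c^2x^2+b^2x^3,\qquad \mathbb EW^3\ge6c^3x^3,\qquad \mathbb EW^4\ge c^4(3x_2^2+18x^2x_2).$$

For $c>0$ and **every** symmetric $\rho$, this gives

$$\alpha_l\,\mathcal E(\rho)\ge\frac{x^2}4+\frac{gx^3}6+\frac{c^2x_2^2}{24}+\frac{c^2x^2x_2}4 . \tag{11}$$

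Similarly,

$$\mathcal F(\rho)=3\sum_{k\ge1}\frac{(v/3)^kx_k}{2k(2k-1)}\le\frac{vx}2+\beta x_2,\qquad \beta=\frac{v^2}{36}+O(v^3), \tag{12}$$

where $\beta$ does not depend on $\rho$.

It remains to expand $V$. Put $t=v/3$. The likelihood ratio of $n$ observations is $1+X$, where $X=te_2+t^2e_4+\cdots$ and $e_k$ is the $k$th elementary symmetric polynomial of the signs. For fair signs, counting the products in which each index occurs an even number of times gives

$$\mathbb Ee_k^2=\binom nk,\quad \mathbb Ee_2^3=6\binom n3,\quad \mathbb Ee_2^2e_4=6\binom n4,\quad \mathbb Ee_2^4=\binom n2+18\binom n3+90\binom n4 .$$

Now average over $n$, using $\mathbb E\binom nk=3^k/k!$. The exponential moments of $n$ control the remainders. Up to $O(v^5)$,

$$\mathbb EX^2=\frac{v^2}2+\frac{v^4}{24},\qquad \mathbb EX^3=v^3+\frac{3v^4}4,\qquad \mathbb EX^4=\frac{173v^4}{36},\qquad \mathbb EX^5=0 .$$

The sixth derivative of $\Lambda$ is positive, so

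$$\Lambda(1+X)\ge X+\frac{X^2}2-\frac{X^3}6+\frac{X^4}{12}-\frac{X^5}{20}.$$

Since $\mathbb EX=0$, we obtain

$$V(v)\ge\frac{v^2}4-\frac{v^3}6+\frac{8v^4}{27}-O(v^5). \tag{13}$$

As a first consequence, keep only $x^2/4$ in (11) and use $x_2\le x$ in (12). Then $\mathcal B\ge(1-1/\eta)v^2/4-O(v^3)$, which is positive for $\eta>1$ and small $v$. Together with (9) and Proposition 3, this shows that for every magic reweighting

$$\alpha_d\le\alpha_c\le\alpha_l . \tag{14}$$

## 5. Phase transitions in the reweighted ensemble

### 5.1 Weights that stay quiet up to the instability

**Theorem 1.** *If $1/8\le\lambda_2\le1/6$, then*

$$\alpha_d=\alpha_c=\frac1{24\lambda_2^2},$$

*and $x_\infty(\alpha)\to0$ as $\alpha\downarrow\alpha_l$.*

*Proof.* It suffices to show that for $\eta=1$ and $c\in[1/4,1/3]$, no fixed point has $x>0$. The equalities then follow from (14). The limit follows because $x_\infty=\inf_n x(\pi_n)$ is upper semicontinuous in $\alpha$.

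Suppose a fixed point has $x>0$. By (5), $x<1$.

*Step 1: bounds uniform in $c$.* The functions

$$g+6c^2=c+\tfrac12(1/c-3)^2+6c^2,\qquad h,\qquad H$$

are convex on $[1/4,1/3]$. For $H$, the first and third terms are products of nonnegative decreasing convex functions. The second term is $(25c-10+1/c)^2/(8(1-c)^3)$, a product of nonnegative increasing convex functions.

Put $\Delta=c^2-1/16\ge0$. Evaluating the three functions at the endpoints gives

$$g\le\tfrac34-6\Delta,\qquad 2h\le0.586,\qquad H\le1.527 .$$

Also $c^2/(1-c^2)\le\frac1{15}+\frac65\Delta$.

Take any $\theta\in[x_2/x,1]$, and define

$$G(\theta)=\frac34+\frac\theta{15}+\frac{\theta^2}{20},\qquad Q(x,\theta)=\Big(1-\frac\theta{16}\Big)x+\Big(\frac9{16}-0.52\,\theta-0.65\,\theta^2\Big)x^2 .$$

Note that $0<Q\le2x$. Lemma 2 gives

$$y\le\bar y:=x+(G(\theta)-3\Delta)x^2,$$

$$y_2\le\bar y_2:=\Big(\frac\theta{16}+\Delta\Big)x+\Big(\frac3{16}+3\Delta+0.586(\theta-\theta^2)+1.277\,\theta^2\Big)x^2 .$$

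Thus $\bar y-\bar y_2\ge Q-\Delta x-6\Delta x^2$. Since $f'\le\min(2x,1/6)$ on $(-\infty,Q]$,

$$f(\bar y-\bar y_2)\ge f(Q)-3\Delta x^2 .$$

The function $y-f(y-y_2)$ is nondecreasing in both arguments. So (5) yields $-\ln(1-x)\le x+G(\theta)x^2-f(Q)$, in which $c$ no longer appears. Equivalently,

$$\frac{f(Q(x,\theta))}{x^2}\le G(\theta)-\ell(x),\qquad \ell(x):=\frac{-\ln(1-x)-x}{x^2}. \tag{15}$$

The function $\ell$ increases from $\ell(0)=1/2$, and $\ell(0.6)>0.878>G(1)=13/15$. Hence $x<0.6$.

*Step 2: an admissible $\theta$.* For $k\ge1$, the coefficients of $s^{k+1}t^k$ and $(st)^{k+1}$ in $Y_1$ are $c^{2k}/2$ and $gc^{2k}$. In $Y_2$ they are at least $6c^{2k+1}$ and $18c^{2k+2}$, which are larger.

So the only monomials of $Y_1-Y_2$ that can have positive coefficients are $s$, $t$ and $st$. In particular, $Y_1-Y_2$ is concave in each variable. It equals $(1-c^2)/2$ at $(1,0)$ and $(0,1)$, and it is nonnegative at the other two corners. Bilinear interpolation gives

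$$q\ge(1-c^2)\,x(1-x)\ge\tfrac89\,x(1-x).$$

Insert this and $y\le x+\frac{13}{15}x^2$ into the last inequality of (5):

$$\frac{x_2}x\le\Theta(x):=1-e^{-x-13x^2/15}\;\frac{1-e^{-16x(1-x)/3}}{6x}.$$

The numerator of the last fraction is concave and vanishes at $0$. The fraction therefore decreases, and $\Theta$ increases.

*Step 3: contradiction.* Suppose $x\in(a_-,a_+]$, and take $\theta\ge\Theta(a_+)$ from Table 1. In every row the coefficient of $x^2$ in $Q$ is negative, so $Q(x,\theta)/x\ge Q(a_+,\theta)/a_+$. Since $f$ increases and $f(q)/q^2$ decreases, (15) implies

$$\frac{f(Q(a_+,\theta))}{a_+^2}\le G(\theta)-\ell(a_-).$$

Every row of the table violates this inequality. ∎

| $(a_-,a_+]$ | $\theta$ | $f(Q(a_+,\theta))/a_+^2$ is at least | $G(\theta)-\ell(a_-)$ is at most |
|---|---|---|---|
| (0, 0.20] | 0.63 | 0.320 | 0.312 |
| (0.20, 0.25] | 0.69 | 0.283 | 0.242 |
| (0.25, 0.30] | 0.75 | 0.247 | 0.226 |
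| (0.30, 0.35] | 0.79 | 0.217 | 0.205 |
| (0.35, 0.40] | 0.83 | 0.189 | 0.181 |
| (0.40, 0.45] | 0.86 | 0.166 | 0.152 |
| (0.45, 0.50] | 0.89 | 0.143 | 0.119 |
| (0.50, 0.60] | 0.92 | 0.111 | 0.082 |

*Table 1. In each row, $\theta$ is $\Theta(a_+)$ rounded up.*

### 5.2 The power-law weights stop short of it

**Theorem 2.** *There is $\varepsilon>0$ such that*

$$\alpha_d\le\alpha_c<\alpha_l\qquad\text{for }0<\lambda_2<\lambda_2^\gamma+\varepsilon .$$

*The ratio $\alpha_c/\alpha_l$ is bounded away from $1$ on compact subsets of this interval. In particular, the Achlioptas–Peres weights have $\alpha_c<(9+4\sqrt5)/6$.*

*Proof.* Work at $\alpha=\alpha_l$, and choose $v=\xi+g\xi^2$ with $\xi>0$ small. The function

$$\varphi(x)=\frac{x^2}4+\frac{gx^3}6-\frac{vx}2$$

has $\varphi'(\xi)=0$ and $\varphi''\ge1/2$ on $x\ge0$. Hence

$$\varphi(x)\ge-\frac{\xi^2}4-\frac{g\xi^3}3+\frac{(x-\xi)^2}4 .$$

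Using $x^2\ge\xi^2+2\xi(x-\xi)$ and completing the square,

$$\frac{(x-\xi)^2}4+\frac{c^2x^2x_2}4\ge\frac{c^2\xi^2x_2}4-\frac{c^4\xi^2x_2^2}4 .$$

So (11) and (12) give, for every $\rho$,

$$\alpha_l\mathcal E-\mathcal F\ge-\frac{\xi^2}4-\frac{g\xi^3}3+\Big(\frac{c^2}{24}-\frac{c^4\xi^2}4\Big)x_2^2-\Big(\beta-\frac{c^2\xi^2}4\Big)x_2 .$$

The minimum of the last two terms over real $x_2$ is $-(1-9c^2)^2\xi^4/(216c^2)+O(\xi^5)$. Adding (13),

$$\mathcal B(\alpha_l,c,v)\ge\frac{g-1}6\,\xi^3+\left[\frac{g^2}4-\frac g2+\frac8{27}-\frac{(1/c-9c)^2}{216}\right]\xi^4-O(\xi^5). \tag{16}$$

For $0<c<c_\gamma$, the cubic coefficient is positive by (2). At $c=c_\gamma$ it vanishes, and the quartic coefficient equals

$$\frac{10-(20-8\sqrt5)^2}{216}>0.025 .$$

Thus for each $c\in(0,c_\gamma]$ there is a $v$ with $\mathcal B(\alpha_l,c,v)>0$.

For fixed $v$, the function $\mathcal B$ is continuous in $(\alpha,c)$, because $\alpha\mathcal E(\rho)$ is continuous uniformly in $\rho$. Positivity therefore persists for nearby $c$ and for some fixed $\eta<1$. Propositions 4 and 5, together with (14) and compactness, finish the proof. ∎

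It matters that each spin receives only a few observations. With many weak observations of the same total strength, the coefficient $8/27$ would tend to the Gaussian value $5/24$. The quartic coefficient at $c_\gamma$ would then be negative.

## 6. Consequences for the phase diagram

### 6.1 How much can be gained by tuning the weights

**Theorem 3.** *Every magic reweighting of 3-SAT has $\alpha_c<3.5$.*

*Proof.* For $c\ge0.22$ we have $\alpha_l<3.45$, and (14) applies.

For smaller $c$, the entropy of $\sigma$ given $\Phi$ is at least the sum over $i$ of the entropy of $\sigma_i$ given $\Phi$ and all other spins. A spin with mean $m$ has entropy at least $(1-m^2)\ln2$. These conditional means have limiting law $\pi_1$. So (5) and (10) give

$$\liminf\frac{D_N}N\ge\alpha\kappa(c)-(1-e^{-y})\ln2,\qquad y=\frac{3\alpha(b^2+2c^2+2c^3)}{1-c^2}.$$

We have $\kappa'(c)=\frac34\ln\big(\lambda_2^2/(\lambda_1\lambda_3)\big)$, so $\kappa$ decreases on $[0,c_\gamma]$. Also $y$ decreases in $c$ on $[0.19,0.22]$. At $\alpha=3.5$:

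- for $c\le0.19$, $\alpha\kappa>0.695>\ln2$;
- for $0.19\le c\le0.21$, $\alpha\kappa>0.658$ and $y<2.96$, so $(1-e^{-y})\ln2<0.6573$;
- for $0.21\le c\le0.22$, $\alpha\kappa>0.648$ and $y<2.68$, so $(1-e^{-y})\ln2<0.6457$.

The lower bound is positive in each case, and it remains positive for slightly smaller $\alpha$. Apply Proposition 4. ∎

So the quiet instances of this family all lie below the density $3.52$ that greedy heuristics reach on random 3-SAT [16].

### 6.2 Absence of a tricritical point

At a tricritical point, the jump along a line of discontinuous transitions shrinks to zero. This happens nowhere in the family, including the interval left open by Theorems 1 and 2.

**Theorem 4.** *There is an absolute constant $x_0>0$ with the following property. For every $\lambda_2\in[0,1/6]$ with $\alpha_d<\alpha_l$, we have $x_\infty(\alpha)\ge x_0$ for all $\alpha>\alpha_d$.*

*Proof.* By monotonicity, it suffices to treat $\alpha$ just above $\alpha_d$. Let $x=x_\infty(\alpha)>0$. Fix $c_1>c_\gamma$ inside the range of Theorem 2.

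Suppose $c\le c_1$. Theorem 3 for $c\le0.2$, and Theorem 2 on $[0.2,c_1]$, allow us to assume $\alpha\le3.5$ and $\eta\le1-\delta$, with $\delta>0$ independent of $c$. By (6) and (7),

$$x\le y\le(1-\delta)x+Cx^2$$

for an absolute constant $C$. Hence $x\ge\delta/C$.

Suppose $c\ge c_1$. We may assume $\eta\le1$, and by (2), $1-g$ is bounded below by a positive constant. Equations (6)–(8) give $x_2\le c^2x_2+O(x^2)$. So $x_2$ and $y_2$ are $O(x^2)$, and $y\le x+gx^2+O(x^3)$. For small $x$, (6) now gives

$$x\le x-(1-g)x^2+O(x^3),$$

uniformly in $c$. This again bounds $x$ from below. ∎

### 6.3 A hybrid phase

**Theorem 5.** *Fix $\lambda_2\in(\lambda_2^\gamma,\lambda_2^\gamma+\varepsilon)$, and let $\alpha=(1+\delta)\alpha_l$ with $\delta>0$ sufficiently small. Start the cavity equation from any symmetric law with overlap in $(0,\delta^2]$. Along the orbit,*

$$\frac\delta{1+\delta}\le\liminf x\le\limsup x\le\frac{2\delta}{1-g}.$$

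*From the planted start, the overlap instead converges to $x_\infty(\alpha)\ge x_0$.*

*Proof.* The last claim follows from Theorems 2 and 4. The lower bound is (9).

For the upper bound, put $\xi=2\delta/(1-g)$ and consider the laws with $x\le\xi$ and $x_2\le10\xi^2$. This set contains the starting law. On it, Lemma 2 gives

$$y\le(1+\delta)\xi+g\xi^2+O(\xi^3),\qquad y_2\le13c^2\xi^2+O(\xi^3).$$

By (6), for small $\delta$,

$$x'\le\xi+\delta\xi-(1-g)\xi^2+O(\xi^3)\le\xi,\qquad x_2'\le(13c^2+4)\xi^2+O(\xi^3)\le10\xi^2 .$$

So the set is invariant under $T$. ∎

This is the hybrid scenario of [5]. Passing $\alpha_l$ lets BP amplify a weak hint, but only to an overlap of order $\alpha-\alpha_l$, while a far more informative fixed point exists.

## 7. Conclusions

For magic reweightings of random 3-SAT we have shown that:

1. the planting is quiet exactly up to the BP instability when $1/8\le\lambda_2\le1/6$;
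2. it stops strictly earlier at the Achlioptas–Peres weights and slightly beyond them;
3. the line of discontinuous transitions has no tricritical end, and a hybrid phase occurs;
4. the best threshold in the family lies between $8/3$ and $3.5$.

Two questions remain open. One is whether the set of weights with $\alpha_c=\alpha_l$ is an interval, and where in $(\lambda_2^\gamma,1/8]$ it begins. The other is the exact value of $\sup_\lambda\alpha_c$.
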